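# Convergence of Koopman Spectral Wasserstein Gradient Descent: A Single-Particle Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the main error bound for Koopman Spectral Wasserstein Gradient Descent (KSWGD), Theorem 4.8 of Xu et al. (2025), with the same rate and the same bias. The idea is to make the estimate on one particle and to average only at the end. Along a trajectory, the log density ratio obeys a linear differential inequality, and the hypotheses of the theorem bound the mean of its forcing term. The entropy dissipation identity, whose derivation is the analytic core of the original proof, is no longer needed. For twice continuously differentiable dictionaries, the positivity, differentiability and decay assumptions on the density can be dropped as well. We also show that a centering convention, used tacitly in the original proof, cannot be omitted.

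## 1. Introduction

Deterministic particle methods generate samples by transporting an initial distribution toward a target $\pi$. Stein variational gradient descent (Liu & Wang, 2016) builds the velocity from a reproducing kernel. Laplacian-adjusted Wasserstein gradient descent (LAWGD; Chewi et al., 2020) builds it from the inverse Langevin generator $\mathcal L^{-1}$. This choice makes the Kullback–Leibler (KL) divergence decay like $e^{-t}$, whatever the Poincaré constant of $\pi$.

Data-driven variants replace $\mathcal L^{-1}$ by an estimate. Li & Marzouk (2025) use diffusion maps, while Xu et al. (2025) use finitely many estimated Koopman eigenpairs and call the resulting method KSWGD. Both convergence proofs follow the route of Chewi et al. They differentiate the KL divergence under the integral sign, integrate by parts, and apply the Dirichlet form identity to reach a dissipation identity. A comparison of $\chi^2$ with KL and Grönwall's inequality then give the bound. This route is already short, but it passes through the gradient of the density, which appears in neither the algorithm nor the bound. It therefore comes with assumptions on the derivatives of the solution and on its behavior at infinity.

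In this work, we follow a single particle instead. Liouville's formula gives the density ratio along its trajectory explicitly. The inequality $\log s\le s-1$ turns this formula into a linear differential inequality, and one expectation proves the theorem.

Computing entropy along a flow is an established technique. It is used for Stein methods by Liu & Wang (2016) and by Liu, Mackey & Oates (2026, Section 5.2). Hess-Childs, Slepčev & Xu (2026, Appendix B) use it to avoid assumptions on the Fisher information. The argument closest to ours is that of Gan, Wang & Shi (2026, Theorem 4.3). They design a different flow, on a bounded domain, whose log density ratio relaxes exactly linearly along trajectories, and they average to obtain KL decay. We observe that KSWGD satisfies a one-sided, forced version of such a relaxation, with truncation and estimation error collected in one term.

We make three contributions. First, we prove the KSWGD bound from one pathwise inequality and one inner product. Second, for $C^2$ dictionaries we extend the bound to distributional solutions whose densities may vanish or be discontinuous. Third, we make explicit a centering convention without which the bound is false.

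## 2. Preliminaries

Section 2.1 recalls two textbook facts about transport, and Section 2.2 fixes notation for the generator.

### 2.1. Transport by a Velocity Field

Let $v_t(x)$ be a vector field on $\mathbb R^d$ such that $v$ and its spatial derivative are continuous in $(t,x)$. Consider the equation $\dot X_t=v_t(X_t)$.

**Characteristics** (Ambrosio, Gigli & Savaré, 2008, Proposition 8.1.8). Let $(\mu_t)_{t\ge0}$ be a narrowly continuous curve of probability measures solving $\partial_t\mu_t+\operatorname{div}(\mu_tv_t)=0$ in the sense of distributions. Suppose that $\int_0^T\!\int|v_t|\,\mathrm d\mu_t\,\mathrm dt<\infty$ for every $T$. If $X_0\sim\mu_0$, then $X_t$ almost surely exists for all $t\ge 0$, and $X_t\sim\mu_t$.

**Liouville's formula** (Hartman, 2002, Chapter V). The map $X_0\mapsto X_t$ is a $C^1$ diffeomorphism from its open domain onto its image. Its Jacobian determinant is $\exp\int_0^t\operatorname{div}v_s(X_s)\,\mathrm ds$.

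### 2.2. Langevin Generator

Let $\pi\propto e^{-V}$ be a probability density on $\mathbb R^d$ with $V\in C^1$. We use the same symbol for a measure and its Lebesgue density. The inner product and norm of $L^2_\pi$ are $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|$. The Langevin generator

$$
\mathcal L=-\Delta+\nabla V\cdot\nabla
$$

is self-adjoint on its domain $\mathcal D(\mathcal L)\subset H^1(\pi)$ and annihilates constants. Hence

$$
\int\mathcal Lu\,\mathrm d\pi=0\qquad\text{for all }u\in\mathcal D(\mathcal L).\tag{1}
$$

As in Xu et al. (2025), the spectrum is taken to be discrete, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ and orthonormal eigenfunctions $\phi_i$. We write $\Pi_r$ for the orthogonal projection onto $\operatorname{span}\{\phi_1,\dots,\phi_r\}$.

## 3. The KSWGD Dynamics

We now recall the construction of Xu et al. (2025). Estimated eigenpairs $(\widehat\lambda_i,\widehat\phi_i)$, with $\widehat\phi_i\in\mathcal D(\mathcal L)$, define a preconditioner and an error operator:

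$$
\widehat{\mathcal K}_r=\sum_{i=1}^r\widehat\lambda_i^{-1}\langle\,\cdot\,,\widehat\phi_i\rangle_\pi\,\widehat\phi_i,
\qquad
\delta_r=\mathcal L\widehat{\mathcal K}_r-\Pi_r .
$$

Write $\rho_t=\mathrm d\mu_t/\mathrm d\pi$ and $f_t=\rho_t-1$. The KSWGD equation is

$$
\partial_t\mu_t=\operatorname{div}(\mu_t\nabla u_t),\qquad u_t=\widehat{\mathcal K}_r\rho_t .\tag{2}
$$

By a solution we mean a narrowly continuous curve of probability measures, with $\rho_t\in L^2_\pi$, that satisfies (2) in the sense of distributions.

**Centering.** Throughout, $\mathcal L\widehat{\mathcal K}_r1=0$. This holds when the $\widehat\phi_i$ have mean zero under $\pi$, as the $\phi_i$ do. The original proof uses this convention when it replaces $\widehat{\mathcal K}_r\rho_t$ by $\widehat{\mathcal K}_rf_t$, and Section 6 shows that the theorem fails without it. It gives

$$
\mathcal Lu_t=\Pi_rf_t+\delta_r(f_t).\tag{3}
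$$

## 4. Pathwise Convergence and Error Bound Analysis

We state the bound first for exact eigenpairs and then for estimated ones. In both statements, $(\mu_t)_{t\ge0}$ is a solution of (2).

**Assumption 4.1 (Regularity).** At least one of the following holds.

- **(a)** The functions $\widehat\phi_i$ are $C^2$, so that $\mathcal L$ acts on them classically.
- **(b)** The solution satisfies the conditions of Xu et al. (2025, Assumption 4.1 and Remark 4.4). That is, $\rho_t>0$ a.e., $\partial_t(\rho_t\log\rho_t)\in L^1_\pi$ and $\nabla f_t\in L^2_\pi$. As in that paper, the entropy may be differentiated under the integral sign, and boundary terms at infinity vanish.

**Assumption 4.2 (Spectral tail).** For some finite $\eta_r$ and all $t\ge0$, we have $\|(I-\Pi_r)f_t\|\le\eta_r$.

**Proposition 4.3 (Exact eigenpairs; Xu et al., 2025, Proposition 4.3).** *Suppose that $(\widehat\lambda_i,\widehat\phi_i)=(\lambda_i,\phi_i)$ for $1\le i\le r$. Under Assumptions 4.1 and 4.2,*

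$$
\mathrm{KL}(\mu_t\|\pi)\le e^{-t}\,\mathrm{KL}(\mu_0\|\pi)+\eta_r^2(1-e^{-t}).
$$

*Proof.* Here $\delta_r=0$, so this is the case $\varepsilon_r=0$ of Theorem 4.5 below. ∎

With estimated eigenpairs, the error operator must also be controlled along the solution.

**Assumption 4.4 (Approximation error).** For some $\varepsilon_r\in[0,1)$ and all $t\ge0$, we have $|\langle f_t,\delta_r(f_t)\rangle_\pi|\le\varepsilon_r\|f_t\|^2$.

**Theorem 4.5 (Error bound; Xu et al., 2025, Theorem 4.8).** *Under Assumptions 4.1, 4.2 and 4.4, for every $t\ge0$,*

$$
\mathrm{KL}(\mu_t\|\pi)\le e^{-(1-\varepsilon_r)t}\,\mathrm{KL}(\mu_0\|\pi)+\frac{\eta_r^2}{1-\varepsilon_r}\Big(1-e^{-(1-\varepsilon_r)t}\Big).\tag{4}
$$

*Proof.* The argument is given in Appendix A. ∎

*Remark 4.6.* Case (b) is the original theorem. Case (a) covers polynomial and Gaussian kernel dictionaries, as well as neural dictionaries with smooth activations. It can be checked without solving (2), and it allows initial densities such as the normalized indicator of a ball.

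*Remark 4.7.* In case (a), Liouville's formula replaces differentiation under the integral sign, conservation of mass, integration by parts against $\log\rho_t$, and the Dirichlet form identity. The only integral identity for $\mathcal L$ that remains is the invariance (1) of $\pi$. In case (b), the same argument discards a single divergence, and again needs no Dirichlet form. The estimate (7), where Assumptions 4.2 and 4.4 enter, is a one-line form of the spectral estimate of Xu et al. The inequality $\log s\le s-1$ and an integrating factor play the roles of $\mathrm{KL}\le\chi^2$ and Grönwall's inequality.

## 5. A Feynman–Kac Reading of the Proof

The proof rests on the formula

$$
\rho_t(X_t)=\rho_0(X_0)\exp\Big(-\int_0^t\mathcal Lu_s(X_s)\,\mathrm ds\Big),
\qquad \dot X_t=-\nabla u_t(X_t).\tag{5}
$$

This is a noise-free Feynman–Kac weight with signed potential $\mathcal Lu_s$. It also explains why the Poincaré constant does not affect the rate. For the ideal preconditioner we have $\mathcal Lu_t=\rho_t-1$. Wherever (5) applies, $y_t=\rho_t(X_t)$ then solves $\dot y=y(1-y)$, an equation in which $\pi$ does not appear. Equations of this kind along trajectories are familiar for Newtonian and Coulomb interactions (Fetecau, Huang & Kolokolnikov, 2011; Chizat et al., 2026).

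## 6. A Gaussian Example

This example shows that centering cannot be omitted. Let $\pi=\mathcal N(0,1)$ and $r=1$, so that $\phi_1(x)=x$ and $\lambda_1=1$. Take $\widehat\lambda_1=1$ and $\widehat\phi_1(x)=x-\tfrac12$.

For every $f$ of mean zero, $\mathcal L\widehat{\mathcal K}_1f=\langle f,x\rangle_\pi\,x=\Pi_1f$. Thus Assumption 4.4 holds for every $\varepsilon_1\in[0,1)$. The constant curve $\mu_t=\mathcal N(\tfrac12,1)$ has $u_t=0$, so it solves (2), and it satisfies both forms of Assumption 4.1. Since $\|f_t\|^2=e^{1/4}-1$ and $\|\Pi_1f_t\|^2=\tfrac14$, Assumption 4.2 holds with

$$
\eta_1^2=e^{1/4}-\tfrac54<0.035 .
$$

However, $\mathrm{KL}(\mu_t\|\pi)=\tfrac18$ for all $t$, and this exceeds $\eta_1^2/(1-\varepsilon_1)$ whenever $\varepsilon_1\le\tfrac12$. So (4) fails for every $t>0$.

For uncentered estimates, it suffices to replace $\delta_r(f_t)$ by $\delta_r(\rho_t)$ in (3) and in Assumption 4.4. The proof is then unchanged.

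## 7. Conclusion

We have obtained the continuous-time KSWGD error bound as the average of an inequality that holds on each trajectory. The argument treats truncation and estimation error together and keeps the constants of Xu et al. (2025). For $C^2$ dictionaries, it needs no smoothness or positivity of the density. As in the original theorem, the tail and approximation bounds are hypotheses on the whole solution. Deriving them from the initial data is a separate problem.

## A. Theory

### A.1. Proof of Theorem 4.5

Put $\alpha=1-\varepsilon_r$ and $g_t=\alpha f_t-\mathcal Lu_t$. We begin with case (a). Let $X_t\sim\mu_t$ solve $\dot X_t=-\nabla u_t(X_t)$. Appendix A.2 checks that Section 2.1 applies and that the expectations below are finite.

**One particle.** Change of variables with Liouville's formula, and the chain rule, give respectively

$$
\mu_t(X_t)=\mu_0(X_0)\,e^{\int_0^t\Delta u_s(X_s)\,\mathrm ds},
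\qquad
\pi(X_t)=\pi(X_0)\,e^{\int_0^t(\nabla V\cdot\nabla u_s)(X_s)\,\mathrm ds}.
$$

Their quotient is (5). Since $\rho_0(X_0)>0$ almost surely and $\log\rho_t\le f_t$, it follows that

$$
\frac{\mathrm d}{\mathrm dt}\Big[e^{\alpha t}\log\rho_t(X_t)\Big]
=e^{\alpha t}\big(\alpha\log\rho_t-\mathcal Lu_t\big)(X_t)
\le e^{\alpha t}g_t(X_t).\tag{6}
$$

**The average.** By (1), $g_t$ has mean zero under $\pi$. By (3), $g_t=(I-\Pi_r)f_t-\varepsilon_rf_t-\delta_r(f_t)$. Assumptions 4.2 and 4.4 therefore give

$$
\int g_t\,\mathrm d\mu_t=\langle f_t,g_t\rangle_\pi
=\|(I-\Pi_r)f_t\|^2-\varepsilon_r\|f_t\|^2-\langle f_t,\delta_r(f_t)\rangle_\pi
\le\eta_r^2.\tag{7}
$$

Integrate (6) over $[0,T]$ and take expectations. Since $\mathbb E\log\rho_t(X_t)=\mathrm{KL}(\mu_t\|\pi)$, we obtain

$$
e^{\alpha T}\,\mathrm{KL}(\mu_T\|\pi)-\mathrm{KL}(\mu_0\|\pi)\le\eta_r^2\,\frac{e^{\alpha T}-1}{\alpha},\tag{8}
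$$

which is (4).

**Case (b).** Read the derivative along a trajectory as the operator $D=\partial_t-\nabla u_t\cdot\nabla$. Dividing (2) by $\mu_t=\rho_t\pi$ gives $D\log\rho_t=-\mathcal Lu_t$. For $G_t=e^{\alpha t}\log\rho_t$, the product rule and the inequality in (6) give

$$
\partial_t(G_t\mu_t)-\operatorname{div}(G_t\mu_t\nabla u_t)=\mu_t\,DG_t\le e^{\alpha t}g_t\,\mu_t .
$$

Integrate over $[0,T]\times\mathbb R^d$. The divergence contributes nothing by (b): up to the factor $e^{\alpha t}$, its flux is the boundary term discarded in the first integration by parts of Xu et al. Applying (7) gives (8) again. ∎

### A.2. Integrability

The tail bound supplies all the integrability used above. Since $\|f_t\|_{L^1_\pi}\le2$, Assumption 4.2 gives $\|\Pi_rf_t\|_{L^1_\pi}\le2+\eta_r$. All norms on the finite-dimensional range of $\Pi_r$ are equivalent, so $\sup_t\|\Pi_rf_t\|<\infty$. Hence $\sup_t\|\rho_t\|<\infty$.

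The coefficients $\widehat\lambda_i^{-1}\int\widehat\phi_i\,\mathrm d\mu_t$ of $u_t$ are therefore bounded. They are also continuous in $t$, because approximating $\widehat\phi_i$ in $L^2_\pi$ by bounded continuous functions approximates them uniformly in $t$. Thus $\|\nabla u_t\|$ and $\|g_t\|$ are bounded, and in case (a) the fields $\nabla u_t$ and $\nabla^2u_t$ are jointly continuous. The Cauchy–Schwarz inequality and $s|\log s|\le1+s^2$ now yield

$$
\sup_{t\ge0}\int\big(|\nabla u_t|+|g_t|+|\log\rho_t|\big)\,\mathrm d\mu_t<\infty .
$$

This verifies the hypotheses of Section 2.1 and justifies the use of Fubini's theorem in (8). In case (a), we take the version of the density given by change of variables on the image of the flow, and by zero elsewhere. It is jointly measurable in $(t,x)$, and it makes (5) hold for all $t$ simultaneously. ∎
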